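\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Analytic smoothing and control of the nonlinear Kawahara equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an analytic, possibly fully nonlinear, evolution equation of order $2l+1\ge3$ on a bounded interval, with nonvanishing leading coefficient. We prove that a smooth solution is real analytic in space and time if its Dirichlet traces, $l$ at one end and $l+1$ at the other, are analytic. Consequently, when these traces vanish, the nonlinear Kawahara and Korteweg--de Vries equations turn every $L^2$ datum into a solution that is analytic for $t>0$. The linear Korteweg--de Vries case was conjectured by Martin, Rivas, Rosier and Rouchon. Through flatness we deduce null controllability from the left endpoint, in any time for small data and in large time for arbitrary data, with controls of any Gevrey order $s>1$. The order $s=1$ is impossible. We also determine the states that the nonlinear Kawahara equation reaches from rest with small controls in $H^{2/5}\times H^{1/5}$. Near zero they form an analytic manifold, consisting of the Hardy--Smirnov functions on an explicit octagon that satisfy the nonlinear compatibility conditions.
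\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background and earlier work}
The Kawahara equation \cite{Kaw} models long water waves when surface tension almost cancels the third-order dispersion. On $I=(-1,0)$, with controls at the left endpoint, it takes the form
\begin{equation}\label{sys}
\begin{cases}
u_t+Pu+uu_x=0,& (x,t)\in I\times(0,T),\\
\partial_x^ju(0,t)=0,& 0\le j\le l,\\
\partial_x^ju(-1,t)=h_j(t),& 0\le j\le l-1,\\
u(x,0)=u_0(x),
\end{cases}
\end{equation}
with $P=\partial_x+\partial_x^3-\partial_x^5$ and $l=2$. The choice $P=\alpha\partial_x+\partial_x^3$, $\alpha\ge0$, $l=1$ gives the Korteweg--de Vries (KdV) equation. In both cases the data are real and $m=2l+1$ is the order of $P$. A solution is \emph{free} when $h=0$.

Carleman estimates give local controllability to trajectories for these systems \cite{R04,GG}. The more explicit flatness approach was applied to the linear KdV equation by Martin, Rivas, Rosier and Rouchon \cite{MRRR}, and to the linear Kawahara equation by Capistrano-Filho and da Silva \cite{CS}. It rests on a smoothing effect: free solutions are shown to be Gevrey in time, of order $3/2$ in \cite{MRRR} and $5/2$ in \cite{CS}. It is conjectured in \cite[Section 2.2]{MRRR} that free solutions of the linear KdV equation are in fact analytic in $t$ and Gevrey of order $1/3$ in $x$.

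The paper \cite{CS}, which is our starting point, also reaches the states that are compatible with the conditions at $x=0$ and holomorphic in a disc of radius larger than about $6.2$. It leaves open both the nonlinear equation and the description of the reachable set. Laurent, Rivas and Rosier \cite{LRR} have since treated general nonlinear equations. Their initial and final states must both be small, compatible and holomorphic in a disc, of radius larger than $20$ in the Kawahara case. They suggest, for KdV, that such states should form a manifold \cite[Remark 2]{LRR}. We study three questions for the nonlinear system \eqref{sys}.

\smallskip
\noindent\textbf{Problem $\mathcal S$: Smoothing.} \emph{Does every $L^2$ datum generate an analytic free solution?}

\smallskip
\noindent\textbf{Problem $\mathcal A$: Null controllability.} \emph{Can flat outputs drive $L^2$ data to rest, and how regular can the controls be?}

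\smallskip
\noindent\textbf{Problem $\mathcal B$: Reachable functions.} \emph{Exactly which states are reached from rest with small controls?}
\smallskip

On the whole line, decay of the data produces $C^\infty$ smoothing \cite{Kato}, even for fully nonlinear equations \cite{CKS}. Analytic smoothing has been obtained there by inverse scattering \cite{Ta}, and for data with a single point singularity \cite{KO}; see also \cite{MN}. The tools of \cite{Ta,KO}, integrability and the scaling vector field, are not available for \eqref{sys}. For nonlinear parabolic equations, analyticity up to the boundary is classical \cite{KN}. The reachable space of the heat equation was determined in \cite{HKT,HO}, and perturbations of that equation, including semilinear ones, are studied in \cite{ELT}.

\subsection{Flat outputs and main results}
The flat outputs of \eqref{sys} are the traces $\partial_x^ju(0,t)$, $l<j<m$. The method consists in prescribing them, solving the equation in the $x$ direction, and reading the controls at $x=-1$.

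\begin{definition}[Gevrey classes]
A smooth function on a compact rectangle belongs to $G^{s_1,s_2}$ if $|\partial_x^p\partial_t^nu|\le C^{p+n+1}p!^{s_1}n!^{s_2}$ for some $C$ and all $p,n$. The class $G^s$ on a compact interval is defined in the same way. Order $1$ means real analytic up to the boundary.
\end{definition}

Our first theorem concerns the general equation
\begin{equation}\label{gen}
u_t=F(x,t,u,\partial_xu,\dots,\partial_x^mu),\qquad m=2l+1\ge3,
\end{equation}
where $F=F(x,t,p_0,\dots,p_m)$. By the \emph{traces} of $u$ we mean the $m$ functions
\begin{equation}\label{traces}
\partial_x^ju(-1,\cdot)\quad(0\le j\le l-1),\qquad \partial_x^ju(0,\cdot)\quad(0\le j\le l).
\end{equation}

\begin{theorem}[Analyticity]\label{T1}
Let $J$ be an open interval and let $u\in C^\infty([-1,0]\times J)$ be a real solution of \eqref{gen}. Suppose that $F$ is real analytic, with $\partial F/\partial p_m\ne0$, near each point $(x,t,u,\dots,\partial_x^mu)$ with $(x,t)\in[-1,0]\times J$. If the traces \eqref{traces} are analytic on $J$, then $u$ is analytic on $[-1,0]\times J$.
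\end{theorem}

No smallness, dissipation or integrability is assumed. This theorem leads to the solution of Problem $\mathcal S$.

\begin{theorem}[Smoothing]\label{T2}
Consider \eqref{sys} for the Kawahara or the KdV equation, and let $u_0\in L^2(I)$.
\begin{enumerate}
\item[(i)] The free solution is analytic on $[-1,0]\times(0,\infty)$.
\item[(ii)] If two free solutions agree at one time $t_0>0$ on an infinite subset of $[-1,0]$, then they have the same initial datum.
\item[(iii)] If the term $uu_x$ is removed, the free solution belongs to $G^{1/m,1}([-1,0]\times[\varepsilon,T])$ for all $0<\varepsilon<T$.
\end{enumerate}
\end{theorem}

Part (ii) contains backward uniqueness for the nonlinear flow. Part (iii) with $m=3$ is the conjecture of \cite{MRRR}. The next result answers Problem $\mathcal A$.

\begin{theorem}[Null controllability]\label{T3}
Consider \eqref{sys} for the Kawahara or the KdV equation. Let $s>1$ and $R>0$.
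\begin{enumerate}
\item[(i)] For every $T>0$ there is $\eta>0$ with the following property. Let $u_0,\bar u_0$ have $L^2$ norm at most $R$, with $\|u_0-\bar u_0\|_{L^2}\le\eta$, and let $\bar u$ be the free solution issued from $\bar u_0$. Then some controls in $G^s([0,T])$, compactly supported in $(0,T)$, give $u(\cdot,T)=\bar u(\cdot,T)$.
\item[(ii)] There is a time $T=T(R,s)$ in which such controls steer every $u_0$ with $\|u_0\|_{L^2}\le R$ to zero.
\item[(iii)] For any $T>0$, if the controls are in $G^1([0,T])$ and $u(\cdot,T)=0$, then $u_0=0$.
\end{enumerate}
\end{theorem}

We turn to Problem $\mathcal B$. Let $\Omega\subset\mathbb C$ be the open convex octagon with vertices
\[
-1\qquad\text{and}\qquad \tfrac{\sqrt5-1}{2}\,e^{ik\pi/5},\quad -3\le k\le3 .
\]
It contains $(-1,0]$ and lies in the unit disc. Let $E$ be the Hardy--Smirnov space of $\Omega$, that is, the closure of the polynomials in $L^2(\partial\Omega)$. Its elements are holomorphic in $\Omega$, and we identify them with their restrictions to $I$. Those that are real on $I$ form the space $E_\R$. A smooth solution of $u_t+Pu+uu_x=0$ satisfies $\partial_t^nu=Q_n[u]$, where
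\[
Q_0[f]=f,\qquad Q_{n+1}[f]=-PQ_n[f]-\frac12\partial_x\sum_{k=0}^n\binom nkQ_k[f]\,Q_{n-k}[f].
\]
For the Kawahara equation the set of compatible states is
\[
\mathcal M=\{f\in E_\R:\ \partial_x^jQ_n[f](0)=0\ \text{ for all } n\ge0,\ j=0,1,2\}.
\]

\begin{theorem}[Reachable set]\label{T4}
Consider \eqref{sys} for the Kawahara equation with $u_0=0$. Let $T>0$ and $U=H^{2/5}(0,T)\times H^{1/5}(0,T)$. There are $\eta,C>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\|h\|_U\le\eta$, the solution exists on $[0,T]$, $u(\cdot,T)\in\mathcal M$, and $\|u(\cdot,T)\|_E\le C\|h\|_U$.
\item[(ii)] If $u_1\in\mathcal M$ and $\|u_1\|_E\le\eta/C$, some control with $\|h\|_U\le C\|u_1\|_E$ gives $u(\cdot,T)=u_1$.
\item[(iii)] Near zero, $\mathcal M$ is a real analytic submanifold of $E_\R$, and the control in \textup{(ii)} can be chosen to depend analytically on $u_1$.
\end{enumerate}
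\end{theorem}

\subsection{Comments and outline}
\begin{remark}\leavevmode
\begin{itemize}
\item[i.] Theorem \ref{T2} is outside the theory of analytic semigroups. Testing on $e^{i\xi x}\varphi(x)$, $\varphi\in C_c^\infty(I)$, shows that the resolvent of $-P$ at $1+i\tau$ has norm at least $c|\tau|^{-1+1/m}$ for large $|\tau|$. We recover the missing power with Kato's weight $e^{bx}$ \cite{Kato}, taking $b=n^{1/m}$ for the $n$-th time derivative. Since $n^{1/m}$ is subadditive, these weights are compatible with products.
\item[ii.] Compared with \cite{R04,GG}, the point of Theorem \ref{T3}(i) is the construction by flat outputs and the optimal range of $s$. We do not estimate the time in part (ii).
\item[iii.] The conditions defining $\mathcal M$ are nonlinear: one of them reads $P^2f(0)=10f'''(0)^2$. We never estimate the $Q_n$. Instead we add three auxiliary controls at $x=0$, and show that they vanish exactly when the target is compatible.
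\item[iv.] Theorem \ref{T4} is local, and we prove it only for the Kawahara equation.
\end{itemize}
\end{remark}

Section \ref{S2} contains the proofs of Theorems \ref{T1}--\ref{T3}, and Section \ref{S3} that of Theorem \ref{T4}.

\section{Smoothing and controllability}\label{S2}
Write $\|\cdot\|$ for the norm of $L^2(I)$, and put $X(J)=C(J;L^2(I))\cap L^2(J;H^l(I))$. Equations hold in the sense of distributions. If $v$ and $v_t+Pv$ are in $L^1_tL^2_x$, then $\int\psi(t)v(\cdot,t)\,dt\in H^m(I)$ for each test function $\psi$, and boundary conditions are understood through these averages. Solutions of \eqref{sys} are taken in $X([0,T])$.

We use the following known facts; see \cite{R97,PVZ,MRRR} for KdV and \cite{VS,ACD} for Kawahara. With zero traces, $-P$ generates a contraction semigroup $S(t)$ on $L^2(I)$. The Duhamel solution of $v_t+Pv=f$ satisfies
\begin{equation}\label{kato}
\|v\|_{X([t,T])}\le C\bigl(\|v(t)\|+\|f\|_{L^1L^2}\bigr).
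\end{equation}
Each $u_0\in L^2(I)$ generates a global free solution of \eqref{sys}, with $\|u(t)\|\le\|u_0\|$ and $\|u\|_{X([0,T])}\le C(T,\|u_0\|)$.

Mollification in time shows that the Duhamel solution is the only solution in $C_tL^2_x$ with zero traces and given initial value. Moreover $\|(av)_x\|_{L^1L^2}\le C\|a\|_{L^2H^1}\|v\|_{L^2H^1}$. Cutting the time interval into pieces on which $\|a\|_{L^2H^1}$ is small, we extend \eqref{kato} to solutions $v\in X$, with zero traces, of
\begin{equation}\label{lin}
v_t+Pv+(av)_x=f.
\end{equation}
The constant then depends on $T$ and $\|a\|_{L^2H^1}$. In particular, solutions of \eqref{sys} are unique, and free solutions are Lipschitz functions of $u_0$ on bounded sets.

\subsection{Flatness near an analytic trajectory}
Fix $1<s\le m$ and a compact interval $J$. For $\kappa\ge2$ put $\kappa_n=\kappa+2n^{s/m}$ and
\[
N_J(w)=\sum_{n\ge0}\frac1{n!^s}\max_{j<m}\ \kappa_n^{-j}\sup_{[-1,0]\times J}e^{\kappa_n(x+1)}|\partial_x^j\partial_t^nw| .
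\]
The functions for which these derivatives are continuous and $N_J$ is finite form a Banach space.

\begin{proposition}\label{flat}
For each $B>0$ there is $\kappa$, independent of $J$, with the following property. Let $\bar u$ be a smooth solution of $u_t+Pu+uu_x=0$ on $[-1,0]\times J$ with $|\partial_x^j\partial_t^n\bar u|\le B^{n+1}n!$ for $j\le1$ and $n\ge0$. Let $q=\sum_{j<m}y_j(t)x^j/j!$ satisfy $N_J(q)\le\frac12$. Then there is exactly one $w$ with $N_J(w)\le1$ such that $\bar u+w$ solves the same equation and $\partial_x^jw(0,\cdot)=y_j$ for $j<m$.
\end{proposition}

\begin{proof}
Let $P_0$ be $P$ without its leading term, and let $Vf(x)=\int_0^x\frac{(x-\xi)^{m-1}}{(m-1)!}f(\xi)\,d\xi$. The problem is equivalent to
\begin{equation}\label{volt}
w=q+(-1)^lV\bigl(w_t+P_0w+(\bar uw)_x+ww_x\bigr).
\end{equation}
Since $\int_0^\infty y^ke^{-\kappa_ny}\,dy=k!\,\kappa_n^{-k-1}$, we have
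\[
N_J(Vf)\le\sum_{n\ge0}n!^{-s}\kappa_n^{-m}\sup e^{\kappa_n(x+1)}|\partial_t^nf| .
\]
As $\kappa_n^m\ge8(n+1)^s$ and $\kappa_n\le\kappa_{n+1}$, this gives $N_J(Vw_t)\le\frac18N_J(w)$. It also gives $N_J(VP_0w)\le C\kappa^{-2}N_J(w)$. For products we use the Leibniz rule, $\binom nkn!^{-s}\le k!^{-s}(n-k)!^{-s}$, and $\kappa_n\le\kappa_{n-k}+2k^{s/m}$. We obtain
\[
N_J\bigl(V(\bar uw)_x\bigr)\le2\kappa^{1-m}B'N_J(w),\qquad
N_J\bigl(V(w\tilde w)_x\bigr)\le2\kappa^{1-m}N_J(w)N_J(\tilde w),
\]
where $B'=\sum_kB^{k+1}e^{2k}k!^{1-s}$ does not depend on $\kappa$. For large $\kappa$, the right side of \eqref{volt} is therefore $\frac12$-Lipschitz on the closed unit ball and maps that ball into itself.
\end{proof}

\subsection{Estimates in weighted norms}
In this subsection $m=2l+1\ge3$ is arbitrary. For $n\ge1$ put
\[
b_n=n^{1/m},\qquad |f|_n=\|e^{b_n(x+1)}f\|,\qquad |f|_{n,\infty}=\|e^{b_n(x+1)}f\|_{L^\infty(I)} .
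\]
Since $b_{j+k}\le b_j+b_k$ and $x+1\ge0$,
\begin{equation}\label{prod}
|fg|_{j+k}\le|f|_j\,|g|_{k,\infty},\qquad |fg|_{j+k,\infty}\le|f|_{j,\infty}|g|_{k,\infty},\qquad |f|_n\le|f|_{n+1}\le e|f|_n .
\end{equation}

\begin{lemma}\label{interp}
There is $C=C(m)$ such that, for $n\ge1$, $\rho\ge b_n$ and $0\le j\le m$,
\[
|\partial_x^jf|_n\le C\bigl(\rho^{j-m}|\partial_x^mf|_n+\rho^j|f|_n\bigr),\qquad |f|_{n,\infty}\le C\bigl(|\partial_xf|_n+\rho|f|_n\bigr).
\]
\end{lemma}

\begin{proof}
Cut $I$ into $\lceil\rho\rceil$ equal intervals. On each of them the weight varies by a factor of at most $e$. Apply the rescaled unweighted interpolation inequality there and sum the squares. The second bound is the Sobolev inequality for $e^{b_n(x+1)}f$.
\end{proof}

\begin{lemma}\label{garding}
Let $\mathcal L=\sum_{j\le m}a_j(x)\partial_x^j$ have smooth real coefficients, with $(-1)^la_m\ge a_*>0$. There are $c,C,n_0>0$, depending only on $m$, $a_*$ and the $C^m$ norms of the $a_j$, with the following property. If $n\ge n_0$, $v\in H^m(I)$ is real with zero traces, and $w=e^{b_n(x+1)}v$, then
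\[
\int_Ie^{2b_n(x+1)}v\,\mathcal Lv\,dx\le-c\,b_n\|w^{(l)}\|^2+Cn\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Write $b=b_n$. We have $w\in H^l_0(I)$ and $w^{(l)}(0)=0$. In particular the Poincar\'e inequality applies, and
\begin{equation}\label{GN}
\|w^{(j)}\|\le\|w\|^{1-j/l}\|w^{(l)}\|^{j/l},\qquad 0\le j\le l .
\end{equation}
The integral to be estimated is
\[
\int_Iw\sum_ja_j(\partial_x-b)^jw=\int_Iw\Bigl(a_mw^{(2l+1)}+(a_{m-1}-mba_m)w^{(2l)}+\sum_{j<2l}c_jw^{(j)}\Bigr),
\]
with $\|c_j\|_{C^m}\le Cb^{m-j}$. Up to $l$ integrations by parts produce no boundary term. With one more,
\[
\int a_mw\,w^{(2l+1)}=(-1)^l\int(a_mw)^{(l)}w^{(l+1)}\le-\tfrac12|a_m(-1)|\,w^{(l)}(-1)^2+C\|w^{(l)}\|^2 .
\]
Likewise,
\[
\int(a_{m-1}-mba_m)w\,w^{(2l)}\le(C-mba_*)\|w^{(l)}\|^2+Cb\|w^{(l-1)}\|\,\|w^{(l)}\| .
\]
For $j<2l$, integrating by parts $\lfloor j/2\rfloor$ times and using \eqref{GN} gives
\[
\Bigl|\int c_jw\,w^{(j)}\Bigr|\le Cb\,(b^l\|w\|)^{2-j/l}\|w^{(l)}\|^{j/l}.
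\]
The term $b\|w^{(l-1)}\|\|w^{(l)}\|$ obeys this bound with $j=2l-1$. By Young's inequality, these terms add up to at most $ba_*\|w^{(l)}\|^2+Cb^m\|w\|^2$. Since $b^m=n$, the lemma follows for large $n$.
\end{proof}

The next proposition is the main estimate of the paper.

\begin{proposition}\label{time}
Let $0<t_1\le1$, and let $u\in C^\infty([-1,0]\times[0,t_1])$ solve \eqref{gen} with zero traces. Suppose that, along $u$, we have $(-1)^l\partial F/\partial p_m\ge a_*>0$ and $\|D^pF\|\le p!M^p$ for all $p\ge1$. Then
\[
|\partial_x^j\partial_t^nu(x,t)|\le n!\,(At^{-2})^n,\qquad n\ge1,\quad j\le m,\quad 0<t\le t_1 .
\]
The constant $A$ depends only on $m$, $a_*$, $M$ and bounds for finitely many derivatives of $u$.
\end{proposition}

\begin{proof}
Put $v_n=\partial_t^nu/n!$, $Z=(t,u,\dots,\partial_x^mu)$ and $Z_n=\partial_t^nZ/n!$. Each $v_n$ has zero traces, and $Z_n=(0,v_n,\dots,\partial_x^mv_n)$ for $n\ge2$. Let $\mathcal L=\sum a_j\partial_x^j$ with $a_j=\partial_{p_j}F(x,Z)$. Comparing Taylor coefficients in $t$ in \eqref{gen} gives, for $n\ge2$,
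\begin{equation}\label{rec}
\partial_tv_n=(n+1)v_{n+1}=\mathcal Lv_n+R_n,\qquad
R_n=\sum_{p=2}^n\ \sum_{\substack{k_1+\dots+k_p=n\\ k_i\ge1}}\frac{D_Z^pF}{p!}[Z_{k_1},\dots,Z_{k_p}] .
\end{equation}
Set $\Lambda=At^{-2}\ge A$ and $\epsilon_n=\Lambda^{n-19/10}n^{-4}$. We shall choose $K\ge1$, and then $A\ge1$, so that on $(0,t_1]$
\begin{align*}
(\mathrm I_n)&\qquad |v_n|_n\le\epsilon_n &&(n\ge2),\\
(\mathrm{II}_n)&\qquad |Z_n|_n\le K\Lambda^{n-9/10}n^{-3}&&(n\ge1),\\
(\mathrm{III}_n)&\qquad |Z_n|_{n,\infty}\le\Lambda^{n-1/2}n^{-2}&&(n\ge1).
\end{align*}
The proposition follows from $(\mathrm{III}_n)$. Below, $c$ and $C$ do not depend on $n$, $t$ or $A$, nor on $K$ until $K$ is fixed. Let $n_0\ge6$ be as in Lemma \ref{garding}. All the exponents of $\Lambda$ above are positive, so the three bounds hold for $n\le n_0$ when $A$ is large.

\smallskip
\emph{Step 1: the remainder.} Suppose that, at some time, $(\mathrm{II}_k)$ holds for $k<n$ and $(\mathrm{III}_k)$ holds for $k\le n/2$. In each term of $R_n$, a largest index is at least $n/p$, and the other indices are at most $n/2$. Use $(\mathrm{II})$ for the former and $(\mathrm{III})$ for the latter. By \eqref{prod} and $\sum k^{-2}\le2$, for $A\ge16M^2$,
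\begin{equation}\label{R2}
|R_n|_n\le\sum_{p\ge2}M^p\,p\,K\Bigl(\frac pn\Bigr)^32^{p-1}\Lambda^{n-\frac9{10}-\frac{p-1}2}\le CK\,n\Lambda^{1/2}\epsilon_n .
\end{equation}
In the same way, if $(\mathrm{III}_k)$ holds for all $k<n$, then
\begin{equation}\label{Rinf}
|R_n|_{n,\infty}\le C\Lambda^{n-1}n^{-2}.
\end{equation}

Now let $n\ge n_0$. Assume on $(0,t_1]$ the bounds $(\mathrm I_k)$ for $k\le n$, $(\mathrm{II}_k)$ for $k\le n-1$, and $(\mathrm{III}_k)$ for $k\le n-2$. Then \eqref{R2} holds. We must prove $(\mathrm I_{n+1})$, $(\mathrm{II}_n)$ and $(\mathrm{III}_{n-1})$. Put $\rho=(n\Lambda)^{1/m}\ge b_n$, and note that
\begin{equation}\label{scale}
\rho^m\epsilon_n=\Lambda^{n-9/10}n^{-3},\qquad \tfrac18\rho^m\epsilon_n\le(n+1)\epsilon_{n+1}\le\rho^m\epsilon_n .
\end{equation}

\emph{Step 2: $(\mathrm{II}_n)$ holds at every time at which $(\mathrm I_{n+1})$ holds.} Solving \eqref{rec} for $\partial_x^mv_n$ gives
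\[
|Z_n|_n\le C\Bigl((n+1)\epsilon_{n+1}+\sum_{j<m}|\partial_x^jv_n|_n+|R_n|_n\Bigr).
\]
By Lemma \ref{interp} the sum is at most $C\rho^{-1}(|Z_n|_n+\rho^m\epsilon_n)$, and its first part is absorbed for large $A$. Hence $|Z_n|_n\le C_0(1+K\Lambda^{-1/2})\rho^m\epsilon_n$, with $C_0\ge1$ independent of $K$ and $A$. We fix $K=2C_0$ and require $A\ge K^2$. Then $(\mathrm{II}_n)$ holds, and Lemma \ref{interp} gives
\begin{equation}\label{inter}
|\partial_x^jv_n|_n\le C\rho^j\epsilon_n,\qquad 0\le j\le m .
\end{equation}

\emph{Step 3: proof of $(\mathrm I_{n+1})$.} Let $w=e^{b_{n+1}(x+1)}v_{n+1}$. As $t\to0$, $\|w\|$ stays bounded while $\epsilon_{n+1}\to\infty$. So if $(\mathrm I_{n+1})$ fails, there is a first time $t_*>0$ at which $\|w\|=\epsilon_{n+1}$. We work at that time. Step 2 applies, and
\begin{equation}\label{touch}
\frac d{dt}\log\|w\|\ge\frac d{dt}\log\epsilon_{n+1}\ge-\frac{2n}{t_*}\ge-2n\Lambda^{1/2}.
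\end{equation}

We first show that $w$ oscillates rapidly. Multiply the identity $(n+1)v_{n+1}=\mathcal Lv_n+R_n$ by $e^{2b_{n+1}(x+1)}v_{n+1}$, integrate over $I$, and integrate the term $a_m\partial_x^mv_n$ by parts once. Since $w$ vanishes at both ends, \eqref{R2} and \eqref{inter} yield
\[
(n+1)\|w\|^2\le C\bigl(\|w_x\|+b_n\|w\|\bigr)\rho^{m-1}\epsilon_n+C\Lambda^{-1/2}\rho^m\epsilon_n\|w\| .
\]
Divide by $(n+1)\|w\|=(n+1)\epsilon_{n+1}$ and use \eqref{scale}:
\[
\|w\|\le C\rho^{-1}\|w_x\|+C\bigl(\Lambda^{-1/m}+\Lambda^{-1/2}\bigr)\|w\| .
\]
For large $A$ we get $\|w_x\|\ge c\rho\|w\|$, and then $\|\partial_x^lw\|\ge c\rho^l\|w\|$ by \eqref{GN}.

At time $t_*$ we have $(\mathrm{II}_n)$, and $(n+1)/2\le n-2$. Thus \eqref{R2} holds with $n+1$ in place of $n$. Apply Lemma \ref{garding} to $\partial_tv_{n+1}=\mathcal Lv_{n+1}+R_{n+1}$. Since $b_n\rho^{2l}=n\Lambda^{1-1/m}\ge n\Lambda^{2/3}$,
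\[
\frac d{dt}\log\|w\|\le-c\,b_n\rho^{2l}+Cn+Cn\Lambda^{1/2}\le-n\bigl(c\Lambda^{2/3}-C\Lambda^{1/2}\bigr).
\]
This contradicts \eqref{touch} once $A$ is large, independently of $n$. Hence $(\mathrm I_{n+1})$, $(\mathrm{II}_n)$ and \eqref{inter} hold on $(0,t_1]$.

\smallskip
\emph{Step 4: proof of $(\mathrm{III}_{n-1})$.} From $(\mathrm I_{n-1})$, $(\mathrm{II}_{n-1})$ and Lemma \ref{interp} we also have $|\partial_x^jv_{n-1}|_{n-1}\le C\rho^j\epsilon_{n-1}$ for $j\le m$. The second inequality of that lemma and $\rho\le(n\Lambda)^{1/3}$ give
\[
n|v_n|_{n-1,\infty}+\sum_{j<m}|\partial_x^jv_{n-1}|_{n-1,\infty}\le C(n\rho\,\epsilon_n+\rho^m\epsilon_{n-1})\le C\Lambda^{n-47/30}n^{-2}.
\]
Solve \eqref{rec}, at rank $n-1$, for $\partial_x^mv_{n-1}$, and use \eqref{Rinf} at that rank. We obtain
\[
|Z_{n-1}|_{n-1,\infty}\le C\Lambda^{-1/15}\,\Lambda^{n-3/2}(n-1)^{-2},
\]
which implies $(\mathrm{III}_{n-1})$ for large $A$. The induction is complete.
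\end{proof}

\subsection{Analytic smoothing}
\begin{proof}[Proof of Theorem \ref{T1}]
The function $\partial F/\partial p_m$ has constant sign along $u$. Reversing time if necessary, we may assume that this sign is $(-1)^l$. Subtract from $u$ the Hermite polynomial in $x$, of degree less than $m$, that has the same traces. Its coefficients are analytic in $t$, so the hypotheses are preserved and the traces become zero.

Fix $(x_0,t_0)\in[-1,0]\times J$. By Proposition \ref{time}, the Taylor series in $t-t_0$ of the functions $\partial_x^ju$, $j\le m$, represent them and converge uniformly for $x\in[-1,0]$ and $t$ in a complex disc. Near $(x_0,t_0)$, the implicit function theorem puts \eqref{gen} in the form
\[
\partial_x^mu=G(x,t,u,\dots,\partial_x^{m-1}u,u_t),
\]
with $G$ holomorphic. This identity persists for complex $t$ near $t_0$. The Cauchy--Kovalevskaya theorem provides a holomorphic solution $\tilde u$ near $(x_0,t_0)$ with the same Cauchy data as $u$ on $x=x_0$.

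We identify $u$ with $\tilde u$ by the classical Ovsyannikov argument. For some $r>0$, the difference $d=u-\tilde u$ satisfies $|\partial_x^md|\le C(|d_t|+\sum_{j<m}|\partial_x^jd|)$ for complex $|t-t_0|\le2r$ and $x\in[-1,0]$ near $x_0$. Put $H(x,\sigma)=\max_{|t-t_0|\le\sigma}\sum_{j<m}|\partial_x^jd|$. Cauchy's inequality gives
\[
H(x,\sigma')\le\frac C{\sigma-\sigma'}\Bigl|\int_{x_0}^xH(\xi,\sigma)\,d\xi\Bigr|,\qquad r\le\sigma'<\sigma\le2r .
\]
After $k$ iterations with step $r/k$ we get $H(x,r)\le(Ck|x-x_0|/r)^k\sup H/k!$. This tends to zero when $|x-x_0|<r/(Ce)$. Hence $u=\tilde u$ near $(x_0,t_0)$.
\end{proof}

To apply this to $L^2$ data we need $C^\infty$ smoothing with uniform bounds.

\begin{lemma}\label{smooth}
Let $h\in C^\infty([0,T])$, and let $u\in X([0,T])$ solve \eqref{sys}, with or without the term $uu_x$. Then $u\in C^\infty([-1,0]\times(0,T])$. For $t\ge\varepsilon>0$, each derivative of $u$ is bounded in terms of $\varepsilon$, $T$, $h$ and $\|u\|_{X([0,T])}$.
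\end{lemma}

\begin{proof}
Let $v\in X([t_0,T])$ solve \eqref{lin} with zero traces, and suppose $\|a\|_{L^2H^1}+\|f\|_{L^1L^2}+\|v\|_{L^\infty H^{-m}}\le B$. We claim that
\begin{equation}\label{claim}
y(t):=1+\|v\|_{X([t,T])}\le C(B,T)\,(t-t_0)^{-m/(2l)} .
\end{equation}
By \eqref{kato}, $y(t)\le C(1+\|v(t)\|)$. Interpolation between $H^{-m}$ and $H^l$ then gives $y(t)^{2+2l/m}\le C(1+\|v(t)\|_{H^l}^2)$ for almost every $t$. Integrate over $(t',t)$ with $t'=(t_0+t)/2$. Since $y$ is nonincreasing,
\[
(t-t_0)\,y(t)^{2+2l/m}\le Cy(t')^2 .
\]
So the finite number $Y=\sup(t-t_0)^{m/(2l)}y(t)$ satisfies $Y^{2+2l/m}\le CY^2$, which proves \eqref{claim}.

Write $u^{(i)}=\partial_t^iu$. Suppose that $u^{(i)}\in X([\varepsilon,T])$ for all $i\le k$ and $\varepsilon>0$, with bounds of the stated kind. The equation shows that $\partial_tu^{(k)}$ is bounded in $H^{-m}$. Let $q$ be the Hermite polynomial with the traces of $u$. For small $\theta>0$ put
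\[
D_\theta g=\frac{g-g(\cdot-\theta)}\theta,\qquad A_\theta g=\frac{g+g(\cdot-\theta)}2,
\]
where the shift is in time. Then
\[
D_\theta\partial_t^k(u^2/2)=\sum_{i=0}^k\binom ki\,A_\theta u^{(k-i)}\,D_\theta u^{(i)} .
\]
Hence $v=D_\theta\partial_t^k(u-q)$ has zero traces and solves \eqref{lin} with $a=A_\theta u$, or with $a=0$ in the linear case. The source $f$ is bounded in $L^1L^2$ uniformly in $\theta$, because $D_\theta u^{(i)}$ is bounded in $X$ for $i<k$.

Apply \eqref{claim} and let $\theta\to0$. We find that $u^{(k+1)}$ is bounded in $L^\infty L^2\cap L^2H^l$ on each $[\varepsilon,T]$. Now $\partial_t^{k+1}(u-q)$ has zero traces, and its image under $\partial_t+P$ lies in $L^1L^2$. By \eqref{kato}, averaged over the initial time, its one-sided mollifications in $t$ converge in $X$. Thus $u^{(k+1)}\in X([\varepsilon,T])$.

By induction, $u\in C^\infty([\varepsilon,T];H^1)$. The identity $Pu=-u_t-uu_x$, or $Pu=-u_t$, then gives all the derivatives in $x$.
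\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Part (i) follows from Lemma \ref{smooth} and Theorem \ref{T1}. In (ii), analyticity in $x$ shows that the two solutions agree on $[-1,0]$ at time $t_0$. So do all their time derivatives $Q_n[u]$. By analyticity in $t$ they agree for $t>0$, and by continuity in $L^2$ at $t=0$.

In the linear case $u$ is analytic for the same reasons. Hence $\|P^i\partial_t^ku\|=\|\partial_t^{i+k}u\|\le C^{i+k+1}i!\,k!$ on $[\varepsilon,T]$. We use the inequality $\|f\|_{H^{mn}}\le C^n\sum_{i\le n}\|P^if\|$ from \cite[Lemma 2.2]{MRRR} and \cite[Section 2.2]{CS}. With $n=\lfloor p/m\rfloor+1$, it gives
\[
|\partial_x^p\partial_t^ku|\le C^{p+k+1}n!\,k!\le C_1^{p+k+1}p!^{1/m}k! .\qedhere
\]
\end{proof}

\subsection{Null controllability}
\begin{proof}[Proof of Theorem \ref{T3}]
(i) We may assume $s\le2$. Let $\tilde u$ be the free solution issued from $u_0$, and put $d=\tilde u-\bar u$ and $J=[T/4,T]$. By Lemma \ref{smooth} and Proposition \ref{time}, there is $B=B(R,T)$ such that
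\[
|\partial_x^j\partial_t^n\tilde u|+|\partial_x^j\partial_t^n\bar u|\le B^{n+1}n!\quad\text{on }[-1,0]\times J,\qquad j\le m,\ n\ge0 .
\]
Let $\kappa$ be given by Proposition \ref{flat}. Take $1<s'<s$ and $\phi\in G^{s'}([0,T])$ with $\phi=1$ on $[0,T/2]$ and $\phi=0$ on $[3T/4,T]$. Set $y_j=\phi\,\partial_x^jd(0,\cdot)$ for $j<m$, and form $q$ as in that proposition. Note that $y_j=0$ for $j\le l$.

We have $\|d\|_{X([0,T])}\le C\eta$. By interpolation with the bounds of Lemma \ref{smooth}, each derivative of $d$ tends to zero on $[-1,0]\times J$ as $\eta\to0$, uniformly in the data. The terms of the series $N_J(d)$ and $N_J(q)$ are dominated by the summable sequence $C^{n+1}n!^{s'-s}$. Hence both series are at most $\frac12$ for some $\eta=\eta(R,T,s)>0$.

Let $w$ be given by Proposition \ref{flat}. Uniqueness in that proposition, applied on subintervals of $J$, gives $w=d$ on $[T/4,T/2]$ and $w=0$ on $[3T/4,T]$. Define $u=\tilde u$ for $t\le T/2$ and $u=\bar u+w$ for $t\ge T/4$. Then $u$ solves \eqref{sys} and $u(\cdot,T)=\bar u(\cdot,T)$. Its controls are supported in $[T/2,3T/4]$, and they belong to $G^s$ because $N_J(w)\le1$.

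(ii) Use (i) with $T=1$ and, if $u_0\ne0$, with $\bar u_0=(1-\eta/\|u_0\|)_+u_0$. The state reached has norm at most $(\|u_0\|-\eta)_+$. The same $\eta$ can be used again, and after $\lceil R/\eta\rceil$ steps the state is zero.

(iii) Subtract the Hermite polynomial of the traces. Lemma \ref{smooth} and Proposition \ref{time} show that $u(x,\cdot)\in G^1([\varepsilon,T])$ for every $x$ and $\varepsilon>0$. Since $\partial_t^nu(\cdot,T)=Q_n[0]=0$ for all $n$, the solution vanishes for $t>0$. Hence $u_0=0$.
\end{proof}

\section{The set of reachable functions}\label{S3}
In this section $P=\partial_x+\partial_x^3-\partial_x^5$. Besides the controls $h=(h_0,h_1)$, we allow auxiliary data $g_j=\partial_x^ju(0,\cdot)$, $j=0,1,2$. All spaces are complex until Subsection \ref{last}.

\subsection{Auxiliary results}
Let $\delta=\sin(\pi/5)$. For $\pm\tau>0$ put $r=|\tau|^{1/5}$ and $e_k=e^{\pm i\theta_k}$, where
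\[
(\theta_1,\dots,\theta_5)=\tfrac\pi{10}(-3,\,1,\,5,\,-7,\,9),\qquad (x_1,\dots,x_5)=(0,0,0,-1,-1).
\]
The numbers $re_k$ are the fifth roots of $i\tau$. Define
\[
\zeta_k(z)=\delta-e_kz\ \ (k\le3),\qquad \zeta_k(z)=-e_k(z+1)\ \ (k=4,5),\qquad \ell_k=\Re\zeta_k,\qquad \ell=\min_k\ell_k .
\]
These functions depend on the sign of $\tau$, which we show as a superscript when needed.

Since $\Re e_4=-\delta$, we have $\ell_k=\delta-\Re(e_kz)$ for all $k\le4$. The eight half-planes $\{\ell_k^\pm>0\}$, $k\le4$, are bounded by the sides of $\Omega$, and $\Omega$ is their intersection. Each $\ell_5^\pm$ is a positive combination of $\ell_4^+$ and $\ell_4^-$, so $\ell>0$ in $\Omega$. Direct evaluation gives
\begin{equation}\label{geo}
\ell(0)=\delta,\qquad \ell(-1)=0,\qquad \ell_k(x_k)=\ell(x_k),\qquad \ell_k(-1)\ge\delta\ \ (k\le3).
\end{equation}

The weight $\omega(\tau,z)=e^{r\ell(z)}$ has two properties on $\overline\Omega$. First, it equals $\exp(\ell^+\tau_+^{1/5}+\ell^-\tau_-^{1/5})$ with $\ell^\pm\ge0$, so
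\begin{equation}\label{sub}
\omega(\tau+\tau',z)\le\omega(\tau,z)\,\omega(\tau',z).
\end{equation}
Second, $\ell_k-\ell$ is convex, nonnegative and zero at $x_k$, hence nondecreasing along segments issued from $x_k$. This means that
\begin{equation}\label{mono}
\omega(\tau,z)\,|e^{re_k(z-\xi)}|\le\omega(\tau,\xi)\qquad\text{for }\xi\in[x_k,z].
\end{equation}

Put $\hat f(\tau)=\int_\R e^{-(1+i\tau)t}f(t)\,dt$. The data $h$ and $g$ are now defined on $\R$, and belong to the Hilbert spaces $\mathcal H$ and $\mathcal G$ with norms
\[
\|h\|_{\mathcal H}^2=\sum_{j\le1}\|(1+r)^{2-j}\hat h_j\|_{L^2_\tau}^2,\qquad
\|g\|_{\mathcal G}^2=\sum_{j\le2}\|(1+r)^{2-j}e^{\delta r}\hat g_j\|_{L^2_\tau}^2 .
\]
Thus $h\in\mathcal H$ means $e^{-t}h\in H^{2/5}(\R)\times H^{1/5}(\R)$. Both exponents are below $\frac12$, so extension by zero maps $U$ boundedly into $\mathcal H$.

If $\hat f(\cdot,\tau)$ is holomorphic in $\Omega$ and continuous on $\overline\Omega$, let $[f](\tau)=\sup_z\omega(\tau,z)|\hat f(z,\tau)|$. Define the Banach spaces $\mathcal F$ and $\mathcal Y$ by
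\[
\|f\|_{\mathcal F}=\|[f]\|_{L^2_\tau},\qquad \|u\|_{\mathcal Y}=\sum_{j\le2}\|(1+r)^{2-j}[\partial_z^ju]\|_{L^2_\tau}.
\]
Their elements are smooth on $\Omega\times\R$ and holomorphic in $z$. Also $\mathcal Y\subset L^2_{\rm loc}(\R;H^2(I))$. A compactly supported $G^2$ function of $t$ has Fourier transform $O(e^{-c|\tau|^{1/2}})$. By \eqref{sub} and Young's inequality, it is a bounded multiplier of these four spaces.

We need two standard facts on Hardy spaces \cite{Du}; the second is used in the same spirit in \cite{HKT}. If a half-plane $\Pi$ contains $\Omega$, then $H^2(\Pi)$ embeds in $E$ and in $L^2(I)$, because arc length on a segment is a Carleson measure. Conversely, splitting the Cauchy integral of $f\in E$ along the sides writes $f$ as a sum of functions in the spaces $H^2(\{\ell_k^\pm>0\})$, $k\le4$. Hence $E\subset L^2(I)$ and, by the Paley--Wiener theorem,
\begin{equation}\label{PW}
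f=\sum_\pm\sum_{k\le4}\int_0^\infty a_k^\pm(r)\,e^{-r\zeta_k^\pm}\,dr,
\end{equation}
where the maps $f\mapsto a_k^\pm\in L^2(0,\infty)$ are linear and bounded.

\begin{lemma}\label{res}
There is a bounded linear map $\Sigma:\mathcal H\times\mathcal G\times\mathcal F\to\mathcal Y$ such that $u=\Sigma(h,g,f)$ solves $u_t+Pu=f$ with boundary data $(h,g)$. Moreover $u\in C(\R;E)$ and $\|u(t)\|_E\le Ce^t\|(h,g,f)\|$. If $h,g,f$ vanish for $t<t_0$, then $u$ vanishes for $t\le t_0$.
\end{lemma}

\begin{proof}
For each $\tau$, the equation $(1+i\tau+P)\hat u=\hat f$ with boundary values $(\hat h,\hat g)$ has a unique solution on $I$, because $S(t)$ is a contraction semigroup. This solution extends holomorphically to $\Omega$. For bounded $\tau$, its $C^2(\overline\Omega)$ norm is controlled by the data, by continuity in $\tau$.

Now let $r\ge r_0$ with $r_0$ large, and put $p(\mu)=\mu^5-\mu^3-\mu$. The roots of $p(\mu)=1+i\tau$ are $\mu_k=re_k+O(1/r)$, and $|p'(\mu_k)|\sim5r^4$. Variation of constants gives
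\begin{equation}\label{rep}
\hat u(z)=\sum_{k=1}^5c_k(\tau)\frac{e^{\mu_k(z-x_k)}}{\omega(\tau,x_k)}+\Psi(z),\qquad
\Psi(z)=-\sum_{k=1}^5\frac1{p'(\mu_k)}\int_{x_k}^ze^{\mu_k(z-\xi)}\hat f(\xi)\,d\xi .
\end{equation}
Since $\sum_k\mu_k^j/p'(\mu_k)=0$ for $j\le3$, each of the first four derivatives of $\Psi$ only inserts a factor $\mu_k$. By \eqref{mono} and \eqref{geo}, uniformly on $\overline\Omega$,
\begin{equation}\label{modes}
\omega\,|\partial_z^j\Psi|\le Cr^{j-4}[f]\quad(j\le4),\qquad
\frac{e^{\mu_k(z-x_k)}}{\omega(\tau,x_k)}=e^{-r\zeta_k(z)}\bigl(1+O(1/r)\bigr).
\end{equation}

Multiply the boundary condition on $\partial_z^j\hat u(x)$, $x\in\{-1,0\}$, by $r^{-j}\omega(\tau,x)$. This gives a $5\times5$ system for the $c_k$, whose entries are bounded because $\ell\le\ell_k$. The two blocks with $x=x_k$ tend to the Vandermonde matrices of $(e_1,e_2,e_3)$ and of $(e_4,e_5)$. The block with $x=-1$ and $k\le3$ is $O(e^{-\delta r})$ by \eqref{geo}. So the inverse matrix is uniformly bounded, and
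\[
\|r^2c_k\|_{L^2(r\ge r_0;\,d\tau)}\le C\|(h,g,f)\| .
\]
Together with \eqref{modes}, this proves the bound in $\mathcal Y$.

Next consider $e^{-t}u=\frac1{2\pi}\int e^{i\tau t}\hat u\,d\tau$. For $r\ge r_0$, the function $\hat u$ differs from $\sum c_ke^{-r\zeta_k}$ by at most $C(r^{-1}\sum|c_k|+r^{-4}[f])$ on $\overline\Omega$. This is integrable in $\tau$, because $r^{-3}=|\tau|^{-3/5}$ is square integrable at infinity. So this difference and the range $r\le r_0$ contribute a bounded continuous function of $t$ with values in $E$. The remaining terms are
\begin{equation}\label{main}
\frac1{2\pi}\int_{r_0}^\infty5r^4e^{\pm ir^5t}c_k(\pm r^5)\,e^{-r\zeta_k^\pm(z)}\,dr .
\end{equation}
Since $5\int r^8|c_k|^2dr=\int r^4|c_k|^2d\tau$, they are bounded and continuous in $t$ with values in $H^2(\{\ell_k^\pm>0\})\subset E$.

Finally, if the data vanish for $t<t_0$, then $\|u(t)\|$ is nonincreasing on $(-\infty,t_0]$ and tends to zero at $-\infty$. Hence it vanishes there.
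\end{proof}

Let $\Gamma(h,g)=\Sigma(h,g,0)(\cdot,T)\in E$. Denote by $\mathcal H_+$ and $\mathcal G_+$ the closed subspaces of data that vanish for $t<0$, and put
\[
\mathcal R=\Gamma(\mathcal H_+\times\{0\}),\qquad \mathcal G_0=\{g\in\mathcal G_+:\ g^{(n)}(T)=0\ \text{for all }n\ge0\}.
\]
The subspace $\mathcal G_0$ is closed. The linear equation is null controllable from $L^2(I)$, in any time, with smooth controls. This is \cite[Theorem 1.1]{CS}, and it also follows from the proof of Theorem \ref{T3}(i) without the nonlinear term. Therefore
\begin{equation}\label{null}
S(T')L^2(I)\subset\mathcal R\qquad\text{for }0<T'\le T .
\end{equation}

\begin{lemma}\label{onto}
We have $\Gamma(\mathcal H_+\times\mathcal G_+)=E$.
\end{lemma}

\begin{proof}
Any coefficients $c_k$ supported in $r\ge r_0$, with $r^2c_k\in L^2_\tau$, define through \eqref{rep} with $\Psi=0$ a solution whose data lie in $\mathcal H\times\mathcal G$. Given $f\in E$, written as in \eqref{PW}, take $c_5=0$ and
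\[
c_k(\pm r^5)=\frac{2\pi}{5r^4}\,e^{-(1\pm ir^5)T}a_k^\pm(r),\qquad k\le4,\quad r\ge r_0 .
\]
This defines a bounded operator $\Theta:E\to\mathcal H\times\mathcal G$. By \eqref{modes} and \eqref{main},
\[
\Gamma\Theta f-f=\sum_{\pm,k}\int_0^\infty a_k^\pm(r)\,\gamma_k^\pm(r)\,dr,\qquad \|\gamma_k^\pm(r)\|_E\le\frac C{1+r},
\]
with kernels $\gamma_k^\pm$ independent of $f$. So $\Gamma\Theta-\mathrm{Id}$ is a Hilbert--Schmidt operator. Hence $\Gamma(\mathcal H\times\mathcal G)$ contains a closed subspace of finite codimension, and is itself closed.

Let a functional $L\in E'$ annihilate this range. Taking $c_1$ arbitrary with compact support, and the other coefficients zero, we see that the entire function $\mu\mapsto L(e^{\mu z})$ vanishes on an arc of the curve $\mu_1(\tau)$. It therefore vanishes identically. So $L$ annihilates the polynomials, and $L=0$. Thus $\Gamma(\mathcal H\times\mathcal G)=E$.

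Finally, let $\chi_1\in G^2$ have compact support in $(0,\infty)$ and equal $1$ on $[T/2,T]$. The data $\chi_1\cdot(h,g)$ lie in $\mathcal H_+\times\mathcal G_+$. The data $(1-\chi_1)\cdot(h,g)$ vanish on $[T/2,T]$, so their image under $\Gamma$ lies in $S(T/2)L^2(I)\subset\mathcal R$.
\end{proof}

The next lemma says that auxiliary data vanishing to infinite order at $T$ can be traded for controls at the left endpoint.

\begin{lemma}\label{trade}
We have $\Gamma(\{0\}\times\mathcal G_0)\subset\mathcal R$.
\end{lemma}

\begin{proof}
Keeping every tenth term of the series of $e^y$ gives a function equivalent to $e^y/10$ as $y\to+\infty$. Hence
\[
(1+r)^{4-2j}e^{2\delta r}\asymp1+\sum_{n\ge1}\frac{(2\delta r)^{10n}}{(10n-4+2j)!}=:\sum_{n\ge0}\beta_{n,j}\tau^{2n}.
\]
By Plancherel's theorem,
\begin{equation}\label{planch}
\|g\|_{\mathcal G}^2\asymp\sum_{j,n}\beta_{n,j}\|\partial_t^n(e^{-t}g_j)\|_{L^2(\R)}^2 .
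\end{equation}
This is a case of a theorem of Davron and Lissy \cite[Theorem 7]{DL}. If $g\in\mathcal G_0$, then $g\mathbf 1_{t<T}$ is smooth, and it belongs to $\mathcal G$ by \eqref{planch}. It has the same image under $\Gamma$, by the last assertion of Lemma \ref{res}. We may thus assume that $g$ is supported in $[0,T]$.

Let $\tilde g(\sigma)=\int e^{-\sigma t}g(t)\,dt$. For $\Re\sigma\le0$, integration by parts gives
\[
|\sigma-1|^n\,|e^{\sigma T}\tilde g_j(\sigma)|\le e^T\sqrt T\,\|\partial_t^n(e^{-t}g_j)\|_{L^2}.
\]
Square, multiply by $\beta_{n,j}$ and sum over $n$. We obtain
\begin{equation}\label{decay}
|e^{\sigma T}\tilde g(\sigma)|\le Ce^{-\delta|\sigma|^{1/5}},\qquad \Re\sigma\le0 .
\end{equation}

Let $\lambda$ be large. For $\Re\sigma\le-\lambda$, write $\sigma=|\sigma|e^{i\varphi}$ with $\pi/2<\varphi<3\pi/2$. In this half-plane, $p(\nu)=\sigma$ has three holomorphic roots
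\[
\nu_k(\sigma)=|\sigma|^{1/5}e^{i(\varphi+2\pi k)/5}+O(|\sigma|^{-1/5}),\qquad k=-1,0,1 .
\]
The angles $(\varphi+2\pi k)/5$ lie in $[-3\pi/10,7\pi/10]$, so $\Re\nu_k\ge-\delta|\sigma|^{1/5}-1$. Define $W(z,\sigma)=\sum_k\alpha_k(\sigma)e^{\nu_kz}$ by the conditions $\partial_z^jW(0,\sigma)=\tilde g_j(\sigma)$, $j\le2$. This Vandermonde system gives holomorphic $\alpha_k$ with $|\alpha_k|\le C\sum_j|\sigma|^{-j/5}|\tilde g_j|$. Set
\[
w(z,t)=\frac1{2\pi i}\int_{\Re\sigma=-\lambda}e^{\sigma t}W(z,\sigma)\,d\sigma .
\]
For $x\in I$, \eqref{decay} gives $|e^{\sigma T}W(x,\sigma)|\le Ce^{-\delta(1+x)|\sigma|^{1/5}}$ in the whole half-plane. Closing the contour to the left, we find $w(x,T)=0$.

It remains to check the regularity of $w$. On the line $\sigma=-\lambda+i\tau$, up to $O(1/r)$, the three roots are $re_1,re_2,re_3$ as $\tau\to+\infty$, and $re_2,re_1,re_4$ as $\tau\to-\infty$. For all these indices $\ell_k(0)=\delta$. Also $\tilde g(-\lambda+i\tau)$ is the transform of $e^{(1+\lambda)t}g$, which lies in $\mathcal G$ because $g$ has compact support. Hence, for large $r$, $W$ is a sum of modes as in \eqref{rep} and \eqref{modes}, with $\Psi=0$ and $r^2c_k\in L^2_\tau$.

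The estimates in the proof of Lemma \ref{res} now show that $w\in C(\R;E)$. Moreover $w$ solves $w_t+Pw=0$, with right data $g$ and with left data $h^*$ such that $e^{(1+\lambda)t}h^*\in\mathcal H$. Put $h=h^*\mathbf 1_{(0,T)}\in\mathcal H_+$. By uniqueness on $[0,T]$,
\[
0=w(\cdot,T)=S(T)w(\cdot,0)+\Gamma(h,0)+\Gamma(0,g).
\]
The lemma follows from \eqref{null}.
\end{proof}

\subsection{Reachable states of the nonlinear system}\label{last}
\begin{proof}[Proof of Theorem \ref{T4}]
The map $\Sigma$ commutes with the conjugation $u\mapsto\overline{u(\bar z,t)}$, which preserves all our norms. So Lemmas \ref{onto} and \ref{trade} hold for real data and $E_\R$. We use the real spaces from now on.

Let $\chi\in G^2$ be real, compactly supported, and equal to $1$ near $[0,T]$. For $u,v\in\mathcal Y$, write $e^{-t}\chi uv_z=(e^t\chi)(e^{-t}u)(e^{-t}v_z)$. By \eqref{sub},
\[
[\chi uv_z]\le\psi*[u]*[v_z]
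\]
for a fixed $\psi\in L^1(\R)$. Since $(1+r)^{-1}\in L^6_\tau$, H\"older's inequality gives $[u]\in L^{6/5}$ and $[v_z]\in L^{3/2}$. As $L^{6/5}*L^{3/2}\subset L^2$,
\[
\|\chi uv_z\|_{\mathcal F}\le C\|u\|_{\mathcal Y}\|v\|_{\mathcal Y}.
\]

Apply the analytic implicit function theorem in the closed subspace of $\mathcal Y$ of functions that vanish for $t<0$. For small $(h,g)\in\mathcal H_+\times\mathcal G_+$, the equation
\[
u=\Sigma(h,g,-\chi uu_z)
\]
has a unique small solution, which depends analytically on $(h,g)$. By Lemma \ref{res}, the map $\Phi(h,g)=u(\cdot,T)\in E_\R$ is analytic, with $\Phi(0)=0$ and $D\Phi(0)=\Gamma$. When $g=0$, the restriction of $u$ to $I\times[0,T]$ lies in $X([0,T])$, and is the solution of \eqref{sys} with $u_0=0$.

The point $0$ is interior to $\Omega$. So $u$ is smooth near $(0,T)$ and solves the Kawahara equation there. Consequently $g_j^{(n)}(T)=\partial_x^jQ_n[\Phi(h,g)](0)$, and
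\begin{equation}\label{iff}
\Phi(h,g)\in\mathcal M\iff g\in\mathcal G_0 .
\end{equation}
Taking $g=0$ and extending the controls by zero proves (i).

Let $\mathcal G_1$ be the orthogonal complement of $\mathcal G_0$ in $\mathcal G_+$, and let $\mathcal H_1$ be that of $\ker\Gamma(\cdot,0)$ in $\mathcal H_+$. By Lemmas \ref{onto} and \ref{trade}, $\Gamma$ maps $\mathcal H_1\times\mathcal G_1$ onto $E_\R$. It is also injective there. Indeed, $g_j^{(n)}(T)=\partial_x^j(-P)^n\Gamma(h,g)(0)$. So $\Gamma(h,g)=0$ forces $g\in\mathcal G_0\cap\mathcal G_1=\{0\}$, and then $h=0$.

By the inverse function theorem, $\Phi$ is an analytic diffeomorphism from a neighbourhood $\mathcal O$ of zero in $\mathcal H_1\times\mathcal G_1$ onto a neighbourhood $\mathcal V$ of zero in $E_\R$. By \eqref{iff} and $\mathcal G_0\cap\mathcal G_1=\{0\}$,
\[
\mathcal M\cap\mathcal V=\Phi\bigl(\mathcal O\cap(\mathcal H_1\times\{0\})\bigr).
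\]
Thus $\mathcal M\cap\mathcal V$ is an analytic submanifold. For $u_1$ in it, $\Phi^{-1}(u_1)$ has the form $(h,0)$, and the restriction of $h$ to $(0,T)$ steers \eqref{sys} from $0$ to $u_1$. This control depends analytically on $u_1$, and its norm is $O(\|u_1\|_E)$ near zero. This proves (ii) and (iii).
\end{proof}

\end{document}
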